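# The smallest family-matching score of two clusterings, and partitions of odd diameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $D$-family-matching score of Cazals, Mazauric and Tetley compares two clusterings by grouping their clusters into meta-clusters of diameter at most $D$. Its largest value is the number $t$ of items. We ask for its smallest value, that is, for the agreement granted to any two clusterings with $n$ clusters in total.

First, we prove that the score is always at least $t\,n^{-1/\lceil D/2\rceil}/480$, and that meta-clusters reaching this value can be found in polynomial time. The new case is that of an odd diameter $D=2k-1$, for which known decompositions give the exponent $1/(k-1)$ instead of $1/k$. Second, we show that the bound has the right order, for every $D$, among meta-clusters spanned by a tree of diameter at most $D$. For arbitrary meta-clusters it is tight up to a logarithm when $D\le 7$ or $9\le D\le 11$, and for all $D$ under the girth conjecture of Erdős. Third, we lower from $2k$ to $2k-1$ the stretch of stochastic decompositions of $n$-point metrics with probability $\Omega(n^{-1/k})$, and from $2k+\varepsilon$ to $2k-1+\varepsilon$ that of ultrametric covers of size $\tilde O(n^{1/k})$.

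**Key-words:** Comparison of clusterings, family-matching, low-diameter decomposition, random walks, ultrametric covers

## 1 Introduction

### 1.1 Clusterings: comparison, extreme values and decompositions

**Comparing clusterings.** An index of agreement between two clusterings is hard to interpret unless its range is known. The worst case has been determined for the distance based on a one-to-one matching of clusters [8], and for the adjusted Rand index [7].

Cazals, Mazauric and Tetley [5] generalize one-to-one matchings (see also [6]). They split the intersection graph of the two clusterings into *meta-clusters* of diameter at most $D$, and count the items whose two clusters lie in the same meta-cluster. The case $D=1$ is a matching. They study the complexity of this score, and show that it can grow by an unbounded factor from $D=1$ to $D=2$. To our knowledge, its minimum has not been considered for $D\ge2$.

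**Low-diameter decompositions.** This minimum is governed by partitions of a graph into parts of small diameter. *Ball growing* [2, 3] and *random shifts* [18] are the classical ways of building them. In a *stochastic decomposition* of a metric, the parts have diameter at most $\alpha\Delta$, and any two points within distance $\Delta$ share a part with a prescribed probability [14]. The parameter $\alpha$ is the *stretch*.

For probability $\Omega(n^{-1/k})$, the best stretch we know of is $2k$. Elkin and Shabat [10, Theorem 5] obtain parts of radius $k\Delta$, even in graphs with edge lengths, improving on the radius $(k+1)\Delta$ of Filtser [12]. Accordingly, the best ultrametric covers of size $\tilde O(n^{1/k})$ have stretch $2k+\varepsilon$ [13, 10], whereas the girth conjecture only rules out a stretch below $2k-1$.

All these parts are grown around a node, so their diameter bound is even. With diameter $2k-1$, these results only give $n^{-1/(k-1)}$. Growing a ball around an edge gives $m^{-1/k}$ in a graph with $m$ edges, which is no better once $m\ge n^{k/(k-1)}$. For dense graphs, Fox and Sudakov [15] studied the related problem of partitioning most *edges* into few subgraphs of diameter 3 or 4.

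### 1.2 Main contributions

**Rationale.** In the family-matching problem, $D$ is a small integer, and its parity has a meaning. A star ($D=2$) describes a cluster that was split. A double star ($D=3$) describes two matched clusters together with the clusters they overlap. Known bounds give the same guarantee $t/n$ for $D=1,2,3$, and improve only at even values. We show that the improvements take place at the *odd* values. For instance, any two clusterings have a score $\Omega(t/\sqrt n)$ at $D=3$, however unrelated they are.

**Contributions.** In Section 2, we formalize the question. In Section 3, we prove the lower bound on the score, using meta-clusters centered at an edge and shaped by a random walk. In Section 4, we give matching constructions. In Section 5, we derive the results on metrics. Table 1 gives a summary, and complete proofs are in the appendix.

**Table 1** The smallest fraction $\rho_D(n)$ of the items counted by the score, with $k=\lceil D/2\rceil$.

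| Diameter $D$ | Earlier lower bound | Our lower bound | Upper bound |
|---|---|---|---|
| $3$ | $\Omega(n^{-1})$ | $\Omega(n^{-1/2})$ | $O(n^{-1/2})$ |
| $5,7,9,11$ | $\Omega(n^{-1/(k-1)})$ | $\Omega(n^{-1/k})$ | $O(n^{-1/k}\log n)$ |
| odd, $\ge13$ | $\Omega(n^{-1/(k-1)})$ | $\Omega(n^{-1/k})$ | same, under the girth conjecture |
| even | $\Omega(n^{-1/k})$ | unchanged | same; unconditional for $D=2,4,6,10$ |

## 2 The smallest score: formalization as a graph problem

### 2.1 The D-family-matching score

The *intersection graph* $G=(V,E,w)$ of two clusterings has one node per cluster. Two clusters are adjacent if they intersect, and the weight of the edge is the size of the intersection. Every bipartite graph with positive integer weights and no isolated node arises in this way [5, Lemma 1]. We write $t=w(E)$, the number of items clustered by both.

A *$D$-family-matching* is a family of disjoint sets $S\subseteq V$, each inducing a subgraph $G[S]$ of diameter at most $D$. Its score is the total weight of these subgraphs, and $\Phi_D(G)$ is the largest score. These definitions make sense for any graph with positive weights. The number of sets is unconstrained, and throughout the paper
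$$k=\lceil D/2\rceil .$$

### 2.2 Centered meta-clusters and the floor

**Definition 1** (Centered set). *A nonempty set $S\subseteq V$ is $D$-centered if $G[S]$ has a spanning tree of diameter at most $D$. We denote by $\Phi^c_D(G)$ the largest score of a family of disjoint $D$-centered sets.*

If every node of $S$ is within distance $j$ of a node $u$ in $G[S]$, then $S$ is $2j$-centered. If every node is within distance $j$ of one of two adjacent nodes $u,v$ in $G[S]$, then $S$ is $(2j+1)$-centered. In both cases, a breadth-first search from the center gives the tree. The heuristics of [5, Section 6], which solve the problem on a spanning tree, return centered sets.

**Definition 2** (Floor). *Let $\rho_D(n)$ and $\rho_D^c(n)$ be the infima of $\Phi_D(G)/t$ and $\Phi^c_D(G)/t$ over the intersection graphs with at most $n$ nodes and at least one edge.*

Clearly, $\rho^c_D(n)\le\rho_D(n)$.

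## 3 Any two clusterings have a large score

**Theorem 1.** *Let $D\ge1$. Let $G$ be any graph, not necessarily bipartite, with at most $n$ nodes and with positive weights of total $t$. Then*
$$\Phi_D(G)\ \ge\ \Phi^c_D(G)\ \ge\ \frac{t\,n^{-1/k}}{480}.$$
*A family of centered sets with at least this score can be computed in deterministic polynomial time.*

Discard the isolated nodes. For an ordered pair $(x,y)$, let $Q(x,y)=w_{x,y}/(2t)$ if $\{x,y\}\in E$, and $Q(x,y)=0$ otherwise. Set
$$\pi(x)=\sum_y Q(x,y),\qquad \pi(S)=\sum_{x\in S}\pi(x),\qquad Q(S)=\sum_{x,y\in S}Q(x,y).$$
The theorem follows by repeatedly removing a set given by the next lemma.

**Lemma 1** (One good meta-cluster). *If $G$ has an edge, one can find in polynomial time a $D$-centered set $S$ such that $Q(S)\ge n^{-1/k}\pi(S)/240$.*

*Sketch of the proof.* Ball growing handles $D=2k$. For $D=2k-1$, suppose that $Q(S)\le\delta\pi(S)$ for all centered sets.

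Applied to sets centered at a node, this forces a random walk to spread over about $1/\delta$ times more nodes at each step. Only $k-1$ steps are available, since a radius $k$ would violate the diameter constraint.

The missing step is recovered by closing the walk. Take two walks of length $k$ with the same ends $u$ and $y$. Let $\{u,v\}$ be the first edge of one and $\{x,y\}$ the last edge of the other. Then $x$ is within distance $k-1$ of $u$, and $y$ is within distance $k-1$ of $v$. So $\{x,y\}$ lies in a set centered at $\{u,v\}$. Averaging over such pairs of walks shows that the $k$-th step must also spread by a factor of about $1/\delta$. As there are only $n$ nodes, $\delta^{-k}\le C^kn$ for a constant $C$. □

Level sets of random walk distributions go back to Lovász and Simonovits [16]. Gluing two conditionally independent walks is a device from the study of Sidorenko's conjecture [19].

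We also obtain a bound that does not involve the number of clusters.

**Corollary 1.** *For $D\ge2$, any two clusterings of the same $t$ items satisfy $\Phi_D(G)\ge t^{k/(k+1)}/480$.*

## 4 The bound cannot be improved

In this section $D$ is fixed, and implied constants may depend on it.

### 4.1 Centered meta-clusters

**Theorem 2.** *For every $D\ge1$, $\rho^c_D(n)=\Theta(n^{-1/k})$.*

### 4.2 Arbitrary meta-clusters

Let $\mathrm{Gir}(s)$ be the following statement: for all large $N$, some graph on at most $N$ nodes has $\Omega(N^{1+1/s})$ edges and no cycle of length at most $2s$. Erdős [11] conjectured it for every $s$. It holds for $s=1,2,3,5$, by complete bipartite graphs, projective planes and the graphs of Benson [4].

The *weak diameter* of a set is its diameter for the distance in the whole graph. It is at most the diameter of the induced subgraph. Lemma 2 is a routine argument in the tradition of [17], which we do not claim as new. Lemma 3 needs one unit of girth less, and this gives the cases $D=7$ and $D=11$.

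**Lemma 2** (Random subgraph). *Let $H$ be a bipartite graph with $n\ge4$ nodes, $m$ edges and girth at least $D+2$. Then $H$ has a spanning subgraph with at least $m/2$ edges in which every set $S$ of weak diameter at most $D$ spans at most $2|S|\log_2n$ edges.*

**Lemma 3** (Random lift). *Let $H$ be a bipartite graph with $N\ge4$ nodes, $m$ edges, maximum degree at most $d$ and girth at least $D+1$. Then there is a bipartite graph with $n=Nd$ nodes and $md$ edges in which every set $S$ of weak diameter at most $D$ spans at most $3|S|\log_2n$ edges.*

**Theorem 3.**

1. *We have $\rho_1(n)=\Theta(1/n)$ and $\rho_3(n)=\Theta(n^{-1/2})$.*
2. *Suppose that $\mathrm{Gir}(k)$ holds, or that $D\ge3$ is odd and $\mathrm{Gir}(k-1)$ holds. Then $\rho_D(n)=O(n^{-1/k}\log n)$. In particular, this is true unconditionally for $D\le7$ and for $9\le D\le11$.*

## 5 Consequences for metric spaces

Theorem 1 holds for all weights, so it can be turned into a guarantee for each edge.

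**Corollary 2** (Stochastic decompositions). *Let $k\ge1$. For any graph on $n\ge2$ nodes, one can compute in polynomial time $O(n^{1/k}\log n)$ partitions into $(2k-1)$-centered sets, such that each edge lies inside a part in a fraction at least $n^{-1/k}/1440$ of them.*

*Hence, for every $\Delta>0$, every $n$-point metric has a random partition into parts of diameter at most $(2k-1)\Delta$, in which any two points at distance at most $\Delta$ share a part with probability at least $n^{-1/k}/1440$.*

An *ultrametric cover* of stretch $\alpha$ of a metric $d$ is a set of ultrametrics $U\ge d$ such that every pair satisfies $U(x,y)\le\alpha\, d(x,y)$ for some $U$. Filtser and Le [13, Theorem 1] obtain stretch $2k+\varepsilon$ with $O(n^{1/k}\log n\cdot\frac{k^2}{\varepsilon}\log\frac k\varepsilon)$ ultrametrics. Combining scales from the bottom up, in the spirit of their construction, we gain one unit of stretch.

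**Corollary 3** (Ultrametric covers). *For $k\ge1$ and $0<\varepsilon\le1$, every $n$-point metric has an ultrametric cover of stretch $2k-1+\varepsilon$ and size $O(n^{1/k}\log n\cdot\frac{k}{\varepsilon}\log\frac{2k}\varepsilon)$.*

**Remark 1.** Lemmas 2 and 3 concern the weak diameter, so they also limit decompositions of metrics. It suffices to truncate the shortest-path distance at $D+1$ and take $\Delta=1$. Under the girth conjecture, the best probability for a fixed real stretch $\alpha\ge1$ is therefore $n^{-1/\lfloor(\alpha+1)/2\rfloor}$, up to a factor $O(\log n)$. In particular, the stretch $2k-1$ in Corollary 2 cannot be lowered.

## 6 Outlook

We have determined the order of the smallest score of centered meta-clusters for every diameter. For arbitrary meta-clusters, two gaps remain, both in the constructions of Section 4. They rely on the girth conjecture when $D=8$ or $D\ge12$, and they lose a logarithm unless $D\in\{1,3\}$.

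For a graph with edge lengths, Corollary 2 bounds the diameter of a part in the metric of the whole graph. We do not know whether stretch $2k-1$ can also be reached inside the induced subgraphs, as it is for stretch $2k$ in [10].

## References

[1] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

[2] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32(4), 1985.

[3] B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, 1990.

[4] C. T. Benson. Minimal regular graphs of girths eight and twelve. *Canad. J. Math.*, 18, 1966.

[5] F. Cazals, D. Mazauric, and R. Tetley. Clustering stability revealed by matchings between clusters of clusters. Inria Research Report 8992, 2016.

[6] F. Cazals, D. Mazauric, R. Tetley, and R. Watrigant. Comparing two clusterings using matchings between clusters of clusters. *ACM J. Exp. Algorithmics*, 24, 2019.

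[7] J. E. Chacón and A. I. Rastrojo. Minimum adjusted Rand index for two clusterings of a given size. arXiv:2002.03677.

[8] I. Charon, L. Denoeud, A. Guénoche, and O. Hudry. Maximum transfer distance between partitions. *J. Classification*, 23, 2006.

[9] D. Conlon. Graphs with few paths of prescribed length between any two vertices. *Bull. London Math. Soc.*, 51, 2019.

[10] M. Elkin and I. Shabat. Near-optimal almost-Ramsey spanning tree covers, via layered clusterings. arXiv:2612.01837.

[11] P. Erdős. Extremal problems in graph theory. In *Theory of Graphs and its Applications*, 1964.

[12] A. Filtser. On strong diameter padded decompositions. Full version, arXiv:1906.09783.

[13] A. Filtser and H. Le. Locality-sensitive orderings and applications to reliable spanners. arXiv:2101.07428.

[14] A. Filtser and O. Neiman. Light spanners for high dimensional norms via stochastic decompositions. In *ESA*, 2018.

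[15] J. Fox and B. Sudakov. Decompositions into subgraphs of small diameter. *Combin. Probab. Comput.*, 19, 2010.

[16] L. Lovász and M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In *FOCS*, 1990.

[17] J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.*, 93, 1996.

[18] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

[19] B. Szegedy. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738.

## A Appendix - Any two clusterings have a large score

### A.1 Ball growing

**Claim 1.** *For every $h\ge1$, some ball $S$ of radius at most $h$ satisfies $Q(S)\ge n^{-1/h}\pi(S)$.*

*Proof of Claim 1.* Pick $u$ with $\pi(u)\ge1/n$, and let $N_j$ be the ball of radius $j$ around $u$. All neighbors of $N_j$ lie in $N_{j+1}$, so $Q(N_{j+1})\ge\pi(N_j)$. Hence
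$$\prod_{j=0}^{h-1}\frac{Q(N_{j+1})}{\pi(N_{j+1})}\ge\frac{\pi(N_0)}{\pi(N_h)}\ge\frac1n,$$
and one factor is at least $n^{-1/h}$. □

### A.2 Steep walks and candidate sets

In Sections A.2 to A.4, $D=2k-1$ with $k\ge2$. Let $P(x,y)=Q(x,y)/\pi(x)$. Let $X_0,X_1,\dots$ be the random walk with transition matrix $P$ and initial law $\pi$. It is stationary, because $Q$ is symmetric. Define
$$p_j(u,x)=\frac{P^j(u,x)}{\pi(x)},\qquad\text{so that}\qquad \sum_x\pi(x)p_j(u,x)=1,\qquad p_0(u,u)=\frac1{\pi(u)}.$$

A walk $(x_0,\dots,x_j)$ in $G$ is *steep* if $p_{i+1}(x_0,x_{i+1})\le\frac12p_i(x_0,x_i)$ for all $0\le i<j$. A walk of length 0 is steep, and every prefix of a steep walk is steep. Let $f_j(u,x)=p_j(u,x)$ if some steep walk of length $j$ leads from $u$ to $x$, and $f_j(u,x)=0$ otherwise. For $\theta>0$, set
$$B_j(u,\theta)=\Big\{x\ :\ \max_{0\le i\le j}2^{i-j}f_i(u,x)>\theta\Big\}.$$
In particular, $f_j(u,x)>\theta$ implies $x\in B_j(u,\theta)$.

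**Claim 2.** *If $B_j(u,\theta)$ is nonempty, then it contains $u$, and each of its nodes is within distance $j$ of $u$ in $G[B_j(u,\theta)]$. Moreover,*
$$\int_0^\infty\pi(B_j(u,\theta))\,d\theta\le2 .$$

*Proof of Claim 2.* Suppose that $2^{i-j}f_i(u,x)>\theta$ with $i\le j$. Let $(x_0,\dots,x_i)$ be a steep walk from $u$ to $x$. For $0\le a\le i$, steepness gives
$$f_a(u,x_a)=p_a(u,x_a)\ge2^{i-a}f_i(u,x).$$
Thus $2^{a-j}f_a(u,x_a)>\theta$, and the whole walk lies in $B_j(u,\theta)$. The integral equals
$$\sum_x\pi(x)\max_{i\le j}2^{i-j}f_i(u,x)\le\sum_{i\le j}2^{i-j}\sum_x\pi(x)p_i(u,x)\le2. \qquad\square$$

We use two kinds of *candidate* sets.

- For $u\in V$, $0\le j\le k-2$ and $\theta>0$, let $S_j(u,\theta)$ consist of $B_j(u,\theta)$ and of those of its neighbors $y$ for which $p_{j+1}(u,y)>\theta$.
- For $\{u,v\}\in E$ and $\theta>0$, let $S(u,v,\theta)=B_{k-1}(u,\theta)\cup B_{k-1}(v,\theta)$.

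By Claim 2, every nonempty candidate is $(2k-1)$-centered, and
$$\int_0^\infty\pi(S_j(u,\theta))\,d\theta\le3,\qquad\int_0^\infty\pi(S(u,v,\theta))\,d\theta\le4. \tag{1}$$
Let $\delta$ be the largest ratio $Q(S)/\pi(S)$ of a nonempty candidate. It is positive, since $S_0(u,\theta)$ contains an edge when $\theta$ is small.

### A.3 The walk spreads during $k-1$ steps

**Claim 3.** *Suppose that $60(k-1)\delta\le1$. Then, with probability at least $9/10$,*
$$0<f_{k-1}(X_0,X_{k-1})\le\frac{(30\delta)^{k-1}}{\pi(X_0)} .$$

*Proof of Claim 3.* For $0\le j\le k-2$, set
$$R_j=\frac{p_{j+1}(X_0,X_{j+1})}{p_j(X_0,X_j)}.$$
Let $Y_j=\min(R_j,1)$ if $(X_0,\dots,X_j)$ is steep, and $Y_j=0$ otherwise. In both cases,
$$Y_j\le\frac{\min\big(f_j(X_0,X_j),\,p_{j+1}(X_0,X_{j+1})\big)}{p_j(X_0,X_j)} .$$
The triple $(X_0,X_j,X_{j+1})$ equals $(u,x,y)$ with probability $\pi(u)p_j(u,x)Q(x,y)$. Therefore
$$\mathbb E\,Y_j\le\sum_u\pi(u)\sum_{x,y}Q(x,y)\min\big(f_j(u,x),p_{j+1}(u,y)\big).$$
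If $\{x,y\}\in E$ and this minimum exceeds $\theta$, then $x$ and $y$ both lie in $S_j(u,\theta)$. By the definition of $\delta$ and by (1),
$$\mathbb E\,Y_j\le\sum_u\pi(u)\int_0^\infty Q(S_j(u,\theta))\,d\theta\le3\delta .$$

By Markov's inequality, with probability at least $9/10$,
$$Y_0+\dots+Y_{k-2}\le30(k-1)\delta\le\tfrac12 .$$
Assume that this holds. If $(X_0,\dots,X_j)$ is steep, then $Y_j\le1/2$ forces $R_j=Y_j\le1/2$, so $(X_0,\dots,X_{j+1})$ is steep too. By induction, $(X_0,\dots,X_{k-1})$ is steep and $R_j=Y_j$ for all $j$. The inequality of arithmetic and geometric means then gives
$$0<f_{k-1}(X_0,X_{k-1})=\frac{1}{\pi(X_0)}\prod_{j=0}^{k-2}Y_j\le\frac{(30\delta)^{k-1}}{\pi(X_0)}. \qquad\square$$

### A.4 Closing the walk gives one more step

We now write $f$ for $f_{k-1}$.

**Claim 4.** *Let $\lambda>0$. Let $\mathcal E$ be the event that both $f(X_0,X_{k-1})$ and $f(X_1,X_k)$ are positive and at most $\lambda\,p_k(X_0,X_k)$. Then $\delta\ge\Pr[\mathcal E]^2/(4\lambda)$.*

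*Proof of Claim 4.* We estimate in two ways the sum
$$I=\sum_{u,v,x,y}Q(u,v)\,Q(x,y)\,\min\big(f(u,x),f(v,y)\big).$$
If $\{u,v\}\in E$ and the minimum exceeds $\theta$, then $x,y\in S(u,v,\theta)$. By (1),
$$I\le\sum_{u,v}Q(u,v)\int_0^\infty Q(S(u,v,\theta))\,d\theta\le4\delta. \tag{2}$$

For the lower bound, we group the terms according to $(u,y)$. Fix a pair with $p=p_k(u,y)>0$, and set
$$\mu(u,y)=\Pr[X_0=u,X_k=y]=\pi(u)\pi(y)p,\qquad a(u,y)=\Pr[\mathcal E\mid X_0=u,X_k=y].$$
Let
$$A=\{x:0<f(u,x)\le\lambda p\},\qquad A'=\{v:0<f(v,y)\le\lambda p\}.$$
Wherever $f$ is positive, it equals $p_{k-1}$. Hence
$$\sum_{x\in A}Q(x,y)f(u,x)=\frac{\Pr[X_0=u,\,X_{k-1}\in A,\,X_k=y]}{\pi(u)}\ge\frac{a(u,y)\mu(u,y)}{\pi(u)},$$
$$\sum_{v\in A'}Q(u,v)f(v,y)=\frac{\Pr[X_0=u,\,X_1\in A',\,X_k=y]}{\pi(y)}\ge\frac{a(u,y)\mu(u,y)}{\pi(y)}.$$
For $x\in A$ and $v\in A'$, we have
$$\min\big(f(u,x),f(v,y)\big)\ge \frac{f(u,x)f(v,y)}{\lambda p}.$$
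So the terms of $I$ with this pair $(u,y)$ add up to at least
$$\frac{a(u,y)^2\mu(u,y)^2}{\lambda p\,\pi(u)\pi(y)}=\frac{a(u,y)^2\mu(u,y)}{\lambda}.$$
Since $\mu$ is a probability distribution, the Cauchy–Schwarz inequality yields
$$I\ge\frac1\lambda\Big(\sum_{u,y}\mu(u,y)a(u,y)\Big)^2=\frac{\Pr[\mathcal E]^2}{\lambda}.$$
Together with (2), this proves the claim. □

### A.5 Proofs of Lemma 1, Theorem 1 and Corollary 1

*Proof of Lemma 1.* If $D=2k$, apply Claim 1 with $h=k$. If $D=1$, the values $Q(\{u,v\})$ sum to 1 over all edges, while the values $\pi(\{u,v\})$ sum to $\sum_x\deg(x)\pi(x)\le n$. So some edge has ratio at least $1/n$.

Now let $D=2k-1$ with $k\ge2$. There are three cases.

- *Case $n^{1/k}\le k$.* Claim 1 with $h=k-1$ gives a ball of ratio at least
$$n^{-1/(k-1)}\ge n^{-1/k}k^{-1/(k-1)}\ge n^{-1/k}/2 .$$

- *Case $n^{1/k}>k$ and $60(k-1)\delta>1$.* Then $\delta>n^{-1/k}/60$.

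- *Case $n^{1/k}>k$ and $60(k-1)\delta\le1$.* Consider the following five events.
  1. The conclusion of Claim 3 holds for $(X_0,\dots,X_{k-1})$.
  2. It holds for $(X_1,\dots,X_k)$, which has the same law.
  3. $\pi(X_0)\ge1/(10n)$.
  4. $\pi(X_1)\ge1/(10n)$.
  5. $p_k(X_0,X_k)\ge1/10$.

  Each fails with probability at most $1/10$. For the third and the fourth, this is because there are at most $n$ nodes. For the fifth, it is because $\Pr[X_0=u,X_k=y]=\pi(u)\pi(y)p_k(u,y)$.

  When all five hold, so does the event $\mathcal E$ of Claim 4 with $\lambda=100\,n\,(30\delta)^{k-1}$. Thus $\Pr[\mathcal E]\ge1/2$, and $16\lambda\delta\ge1$. It follows that
$$(30\delta)^k\ge\frac{30}{1600\,n}\ge\frac1{64\,n}.$$
  Since $k\ge2$, we get $\delta\ge n^{-1/k}/240$.

It remains to bound the running time. We may assume $k\le n$, since otherwise any connected component is centered and has ratio 1. The values $p_j$ are obtained by matrix products. The values $f_j$ are obtained by dynamic programming on $j$, as steepness is a condition on $u$, on the step number and on two consecutive nodes. For fixed $(u,j)$ or $(u,v)$, only $O(n)$ distinct candidates appear as $\theta$ varies. We return the set of best ratio among the edges, the balls of radius at most $\lfloor D/2\rfloor$ and, for odd $D\ge3$, the candidates. □

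*Proof of Theorem 1.* While an edge remains, apply Lemma 1 to the current graph, output the set $S$, and delete its nodes. Let $t'$ be the current total weight. The edges inside $S$ weigh $t'Q(S)$, and the deleted edges weigh at most $2t'\pi(S)$. So each step collects a fraction at least $n^{-1/k}/480$ of the weight it deletes, and every edge is eventually deleted. The current graph is always an induced subgraph of $G$, so the sets are centered in $G$. □

*Proof of Corollary 1.* Let $n$ be the exact number of clusters. Since $G$ has no isolated node, it has a spanning forest of stars with at least $n/2$ edges. Hence $\Phi_D(G)\ge n/2$. Multiplying this by the $k$-th power of the bound of Theorem 1 gives $\Phi_D(G)^{k+1}\ge t^k/(2\cdot480^k)$. □

## B Appendix - The bound cannot be improved

All lower bounds come from Theorem 1. In this appendix all weights equal 1, and isolated nodes are discarded.

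*Proof of Theorem 2.* For $k=1$, take a balanced complete bipartite graph. Its centered sets induce stars, so $\Phi^c_D\le n$, while $t=\Omega(n^2)$.

For $k\ge2$, we use the theorem of Conlon [9]: there is an integer $\ell=\ell(k)$ such that, for all large $n$, some $n$-node graph has $\Omega(n^{1+1/k})$ edges and at most $\ell$ paths of length $k$ between any two nodes. Pass to a bipartite subgraph with half of the edges, and then to a subgraph $G$ of minimum degree $\Omega(n^{1/k})$. For large $n$, this degree exceeds $(\ell+2)k$.

Let $S$ be $D$-centered. Some $u\in S$ is within distance $k$ of all nodes of $G[S]$. Layer $S$ by the distance to $u$ in $G[S]$. As $G$ is bipartite, every edge of $G[S]$ joins consecutive layers.

Suppose that a node $x$ of layer $j\le k$ has $\ell+1$ neighbors in layer $j-1$. Then there are $\ell+1$ distinct paths of length $j$ from $u$ to $x$. By the degree bound, we can greedily build a path of length $k-j$ from $x$ that avoids all their other nodes. This gives $\ell+1$ paths of length $k$ with the same ends, a contradiction.

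So $S$ spans at most $\ell|S|$ edges. Hence $\Phi^c_D(G)\le\ell|V(G)|$, whereas $t=\Omega(n^{1/k})|V(G)|$. □

*Proof of Lemma 2.* Keep each edge of $H$ independently with probability $1/2$, and call the result $G$. By the girth assumption, the ends of a deleted edge are at distance at least $D+1$ in $G$. So if $S$ has weak diameter at most $D$ in $G$, all edges of $H[S]$ were kept.

For a fixed nonempty $S$ spanning more than $2|S|\log_2n$ edges of $H$, this has probability at most $n^{-2|S|}$. The sum over all such $S$ is at most $\sum_{s\ge1}n^{-s}<1/2$. Finally, $G$ has at least $m/2$ edges with probability at least $1/2$. □

*Proof of Lemma 3.* The nodes of $G$ are the pairs $(x,i)\in V(H)\times\mathbb Z_d$. For each edge $\{x,y\}$ of $H$, with $x$ on the first side, choose $\sigma_{xy}\in\mathbb Z_d$ uniformly and independently. Join $(x,i)$ to $(y,i+\sigma_{xy})$ for all $i$.

A path of $G$ projects to a walk of $H$ that never immediately reverses an edge. If the path joins $(x,i)$ to $(x,i')$ with $i\ne i'$, this walk is closed. It then contains a cycle, so its length is at least $D+1$. Hence a set of weak diameter at most $D$ has at most one node above each node of $H$.

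Fix a nonempty set $S$ with this last property. The number $e(S)$ of edges it spans is a sum of at most $d|S|/2$ independent Bernoulli variables of mean $1/d$. Therefore
$$\mathbb E\,2^{e(S)}\le(1+1/d)^{d|S|/2}\le2^{|S|},$$
and by Markov's inequality
$$\Pr[e(S)>3|S|\log_2n]\le2^{|S|}n^{-3|S|}\le n^{-2|S|}.$$
The sum over all such $S$ is less than 1. □

*Proof of Theorem 3.* **Part 1.** The case $D=1$ is Theorem 2, since $\Phi_1=\Phi^c_1$.

For $D=3$, let $q=\Theta(\sqrt n)$ be a prime with $2q^2+q\le n$. Let $G$ be the point–line incidence graph of the affine plane over $\mathbb F_q$. It has $2q^2+q$ nodes and $q^2(q+1)$ edges.

Suppose that $G[S]$ has diameter at most 3. Then any two points of $S$ lie on a line of $S$, and any two lines of $S$ meet in a point of $S$. Viewed in the projective plane over $\mathbb F_q$, the set $S$ is thus closed under joins and intersections.

If $S$ spans more than $2|S|$ edges, then $G[S]$ has a subgraph of minimum degree at least 3. This subgraph contains two lines through a common point, each with two further points. No three of these four points are collinear. As $q$ is prime, four such points generate the whole projective plane. This is impossible, because $S$ misses the line at infinity. Hence $\Phi_3(G)\le2(2q^2+q)\le4t/q$.

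**Part 2.** By keeping half of the edges, we may take the graphs of $\mathrm{Gir}(s)$ to be bipartite, and so of girth at least $2s+2$.

Under $\mathrm{Gir}(k)$, the girth is at least $D+2$. Lemma 2 gives a graph with $t=\Omega(n^{1+1/k})$ and $\Phi_D\le2n\log_2n$.

Now let $D=2k-1\ge3$, and assume $\mathrm{Gir}(k-1)$. Take a bipartite graph of girth at least $2k=D+1$, with at most $N$ nodes and $m=\Theta(N^{1+1/(k-1)})$ edges. Let $d=\lceil m/N\rceil$, so that $N=\Theta(d^{k-1})$. Split each node into as few nodes of degree at most $d$ as possible. This does not decrease the girth, and leaves at most $N+2m/d\le3N$ nodes.

Lemma 3 gives a graph with $O(d^k)$ nodes, $t=\Theta(d^{k+1})$ and $\Phi_D=O(d^k\log d)$. Choose $N$ so that $d=\Theta(n^{1/k})$ and the graph has at most $n$ nodes. Then $\Phi_D/t=O(n^{-1/k}\log n)$.

With $s\in\{1,2,3,5\}$, the first construction covers $D\in\{1,\dots,6,9,10\}$ and the second covers $D\in\{3,5,7,11\}$. □

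## C Appendix - Consequences for metric spaces

*Proof of Corollary 2.* We use multiplicative weights [1]. Let $m\ge1$ be the number of edges, $\beta=n^{-1/k}/480$ and $T=\lceil4\ln(2m)/\beta\rceil$.

In each of $T$ rounds, give the edge $e$ the weight $2^{-c_e}$, where $c_e$ counts the previous rounds in which $e$ was inside a part. Apply Theorem 1 with $D=2k-1$, and complete the family with singletons. Each round multiplies the total weight by at most $1-\beta/2$. At the end, every edge $e$ satisfies
$$2^{-c_e}\le m\exp(-\beta T/2)\le\exp(-\beta T/4),$$
so $c_e\ge\beta T/3$.

For a metric, apply this to the graph joining the pairs at distance at most $\Delta$, and pick one of the $T$ partitions uniformly at random. □

*Proof of Corollary 3.* Let $\alpha=2k-1$, $\eta=\varepsilon/(8\alpha)$ and $b=2\alpha/\eta$. Choose $\xi$ uniformly in $[0,1)$. For $i\in\mathbb Z$, set
$$\Delta_i=b^{i+\xi},\qquad L_i=\frac{\alpha\Delta_i}{1-\eta},\qquad\text{so that}\qquad L_{i-1}=\frac{\eta\Delta_i}{2(1-\eta)}\le\eta\Delta_i .$$

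We build nested partitions, in which the parts of level $i$ have diameter at most $L_i$. Start with singletons, at a level where $\Delta_i$ is below the smallest distance. To pass from level $i-1$ to level $i$, choose one representative in each part. Partition the representatives by Corollary 2 with $\Delta=\Delta_i$, using fresh randomness, and merge the parts accordingly. The new parts have diameter at most $\alpha\Delta_i+2L_{i-1}\le L_i$. Once $\Delta_i$ exceeds the diameter of the space, merge everything.

For $x\neq y$, let $U(x,y)=L_i$, where $i$ is the first level at which $x$ and $y$ share a part. Then $U$ is an ultrametric and $U\ge d$.

Fix $x\ne y$. With probability
$$\frac{1}{\ln b}\,\ln\frac{1-2\eta}{1-3\eta}\ \ge\ \frac{\eta}{\ln b}$$
over $\xi$, some $i$ satisfies $(1-3\eta)\Delta_i\le d(x,y)\le(1-2\eta)\Delta_i$. Whatever happened at the lower levels, the representatives of $x$ and $y$ are then within distance $d(x,y)+2L_{i-1}\le\Delta_i$. So $x$ and $y$ share a part at level $i$ with conditional probability at least $n^{-1/k}/1440$. In that case, since $\eta\le1/8$,
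$$U(x,y)\le\frac{\alpha\,d(x,y)}{(1-\eta)(1-3\eta)}\le\alpha(1+8\eta)\,d(x,y)=(2k-1+\varepsilon)\,d(x,y).$$

By a union bound over the pairs, $O(n^{1/k}\log n\cdot\eta^{-1}\ln b)$ independent copies of $U$ form the required cover with positive probability. □
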